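# Feature learning without alignment: prescribing the NFM and the AGOP separately in smooth two-layer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural feature ansatz (NFA) predicts that training aligns the Gram matrix of a layer's weights (the NFM) with the average gradient outer product (AGOP). Beaglehole, Mitliagkas and Agarwala proved that centered versions of these matrices align at the first instant of training on isotropic data. They proposed that this alignment produces the NFA once the weights have moved far from initialization. We show that these conditions leave the two matrices unconstrained.

For any two nonzero positive semidefinite matrices, up to a common rotation, we construct a quartic target on Gaussian inputs for which gradient flow reaches arbitrarily small test error, with the NFM nearly proportional to the first matrix and the AGOP nearly proportional to the second. In the same run, the weights grow by an arbitrarily large factor, and the centered correlation is near 1 both initially and after fitting. The result concerns one hidden layer, a smooth activation such as GELU, small uniform initial weights, fixed dimension, and large width and sample size. It holds until the training error reaches a floor that vanishes with the width, and at convergence for quartic activations. We also show that, when only a small first layer of a smooth network of any depth is trained, the centered correlation itself can fall from 1 to $O(d^{-1/2})$ in mean.

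## 1 Introduction

A trained network offers two accounts of which input directions matter. Its weights give the neural feature matrix (NFM), and its input gradients give the average gradient outer product (AGOP). Radhakrishnan et al. [2] observed that the two agree in many architectures, up to scale and a matrix power, and called this the neural feature ansatz (NFA).

Beaglehole, Mitliagkas and Agarwala [1] proposed an explanation. Replacing the weights by their change since initialization gives the *centered neural feature correlation* (C-NFC). They proved that it starts near 1 for high-dimensional spherical data whose labels have a linear component. They then argued, with experimental support, that the uncentered correlation inherits this value once the change in the weights dominates the initialization. It is natural to ask how much of this argument can become a theorem about trained networks on isotropic data.

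The known counterexamples do not answer this question. The alignment reversing dataset of [1] has an adversarial input covariance and concerns initialization. Tansley et al. [4] exhibit a two-neuron ReLU network for which exact proportionality fails. The closest result is due to Boix-Adsera et al. [3]. For a fixed power, they make the correlation arbitrarily small at weight-decay minimizers of a quadratic network, using inputs concentrated almost entirely on one point. On Gaussian inputs, Kumar [5] measures a gap between weight mass and AGOP mass under Muon. Tsikouras et al. [6] show that a linear target has many misaligned exact fits, but that SGD from small initialization selects aligned ones.

We show that gradient flow on Gaussian inputs can approximately produce *any* pair of matrices, up to scale and a common rotation, in a wide smooth two-layer network with small uniform initialization (Section 2). The network generalizes, its weights move far, and its C-NFC is near 1 initially and after fitting. For one such target, no monotone function of the AGOP predicts the NFM appreciably better than the identity matrix does.

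The construction separates the target by degree. Its quadratic part determines the AGOP and is fitted with negligible weight movement. A small quartic part determines the weights, through a constrained flow that we solve exactly (Section 3). A simpler version of this effect makes the C-NFC itself collapse when only the first layer is trained, at any depth (Section 4).

Several ingredients have precedents. The role of output scale comes from work on lazy training [7], and higher-order Taylor models of networks from [8]. Nichani et al. [9] use different Taylor terms to fit the low-degree and high-degree parts of a target. Berthier et al. [10] study the separation of time scales between degrees. Passing from a stiff drift to a constrained flow is a classical technique [11]. Our proofs are self-contained.

## 2 The NFM and the AGOP can be prescribed separately

### 2.1 Preliminaries

Let a network $f$ depend on $x\in\mathbb R^d$ through the pre-activations $h=Wx$, where $W\in\mathbb R^{k\times d}$. Write $\hat{\mathbb E}$ for the average over $n$ training inputs, and $\|p\|_n^2=\hat{\mathbb E}p^2$. Following [1], let $K=\hat{\mathbb E}[\partial_hf\,\partial_hf^\top]$ and $\bar W=W-W_0$. The NFM, the AGOP and their centered versions are

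$$F=W^\top W,\qquad G=W^\top KW,\qquad \bar F=\bar W^\top\bar W,\qquad \bar G=\bar W^\top K\bar W .$$

Let $\rho(A,B)=\operatorname{tr}(A^\top B)/(\|A\|_F\|B\|_F)$. The NFA asserts that $\rho(F,G)\approx1$. The C-NFC is $\rho(\bar F,\bar G)$. Its initial value, which is the subject of the main theorem of [1], is

$$\rho_0=\rho(\dot W^\top\dot W,\ \dot W^\top K\dot W)\big|_{t=0}.$$

**Data and network.** Inputs are i.i.d. $\mathcal N(0,I_d)$, with labels $f^*(x)$. We put $\mathrm{EGOP}(f^*)=\mathbb E[\nabla f^*\nabla f^{*\top}]$. The network is

$$f(x)=b+\frac1{\sqrt k}\sum_{j=1}^k a_j\,\phi(w_j^\top x).$$

**Training.** Initially $b=0$, $a_j=(-1)^j$ and $w_j=k^{-1/8}v_j^0$, where the $v_j^0$ are i.i.d. uniform on $[-\sigma,\sigma]^d$. We run gradient flow on $\mathcal L=\frac12\|f-f^*\|_n^2$, with rate 1 for $W$ and $b$ and rate $\eta\in[0,1]$ for $a$. Thus $\eta=1$ is plain gradient flow and $\eta=0$ freezes the readout.

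**Assumption 1 (Activation).** The activation $\phi$ is $C^5$ with bounded fifth derivative. Its Taylor coefficients $c_i=\phi^{(i)}(0)/i!$ satisfy $c_1c_2c_4\ne0$.

GELU, SiLU, softplus and generic quartic polynomials satisfy this assumption.

### 2.2 Arbitrary pairs on Gaussian data

Let $\mathrm{He}_4(z)=z^4-6z^2+3$.

**Theorem 1 (Prescribed NFM).** *Suppose Assumption 1 holds. Fix $d$, a nonzero diagonal matrix $F^*\succeq0$, and $\varepsilon>0$. There is a polynomial $H(x)=c_4\sum_l\theta_l\mathrm{He}_4(x_l)$ with the following property.*

*Take any $\sigma\in(0,1]$, any $\eta\in[0,1]$, and any polynomial $q$ of degree at most two with nonzero linear part. Train on*

$$f^*=q+\sigma^4H.$$

*There are constants $\delta>0$ and $C_*\ge0$ such that the following holds almost surely for all sufficiently large $n$ and $k$. We have $\rho_0\ge1-\varepsilon$. The training error $\|f-f^*\|_n$ starts above $\delta$ and decreases to a limit of at most $C_*k^{-1/8}$. At every time at which it lies in $[C_*k^{-1/8},\delta]$:*

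1. *The test error $\|f-f^*\|_{L^2}$ and the distance $\|G-\mathrm{EGOP}(f^*)\|_F$ are at most $\varepsilon\sigma^4$.*
2. *$\|W_0\|_F\le\varepsilon\|W\|_F$.*
3. *$\rho(\bar F,\bar G)\ge1-\varepsilon$.*
4. *$\rho(F,F^*)\ge1-\varepsilon$.*

*If $\phi$ is a quartic polynomial, then $C_*=0$, the parameters converge, and 1–4 also hold at the limit.*

Section 3 describes the mechanism, and Appendix A completes the proof. Since $H$ does not depend on $q$, we are free to use $q$ to set the AGOP.

**Corollary 2 (Any pair).** *For every nonzero $G^*\succeq0$, one can choose $q$ and $\sigma$ in Theorem 1 so that $\rho(G,G^*)\ge1-\varepsilon$ holds together with 1–4.*

*Proof.* Take $q=\frac12x^\top(G^*)^{1/2}x+\sigma x_1$. Then $\mathrm{EGOP}(f^*)\to G^*$ as $\sigma\to0$, and item 1 applies. ∎

Every pair of positive semidefinite matrices can be rotated so that the first is diagonal. Equivalently, every nonzero pair can be approximated if the initialization is drawn in an eigenbasis of the first matrix.

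Variants of the NFA replace $G$ by a power of $G$ [2, 4]. A single target rules out all monotone reweightings of the spectrum.

**Corollary 3 (No reweighting helps).** *For $d\ge2$ and $\varepsilon>0$, there is an instance of Theorem 1 in which, together with 1–4,*

$$\rho(F,\psi(G))\le d^{-1/2}+\varepsilon$$

*for every nondecreasing $\psi\ge0$ with $\psi(G)\neq0$, and $\rho(F,G^p)\le\varepsilon$ for every $p\ge\varepsilon$.*

The constant $d^{-1/2}$ is optimal, since $\psi\equiv1$ gives $\rho(F,I)\ge d^{-1/2}$ for every nonzero $F\succeq0$.

*Proof.* Apply Corollary 2 with $F^*=e_1e_1^\top$, $G^*=I-e_1e_1^\top$ and a tolerance tending to zero. The bottom eigenvector of $G$ tends to $\pm e_1$, and $\lambda_{\min}(G)/\lambda_{\max}(G)\to0$. Hence, uniformly in $\psi$,

$$\rho(F,\psi(G))=\frac{\psi(\lambda_{\min})}{\|\psi(G)\|_F}+o(1).$$

The fraction is at most $d^{-1/2}$ by monotonicity. For a power $p\ge\varepsilon$ it is at most $(\lambda_{\min}/\lambda_{\max})^\varepsilon$. ∎

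## 3 Low degrees constrain the weights and the top degree moves them

### 3.1 The constrained flow

Put $\alpha=k^{-1/8}$ and $v_j=w_j/\alpha$, and let $\langle\cdot\rangle$ denote the average over neurons. The degree-$i$ Taylor term of the network is

$$c_i\,\alpha^{i-4}\,\langle a\,(v^\top x)^i\rangle .$$

For $i<4$ the prefactor diverges. A vanishing change in the $v_j$ therefore suffices to fit $q$, and any larger motion must preserve these low-degree moments. This suggests the following limiting dynamics, which Appendix A justifies.

Let $Q=(Q_1,\dots,Q_N)$ list the monomials of those degrees $i\in\{1,2,3\}$ for which $c_i\ne0$. Let $\nabla Q\in\mathbb R^{d\times N}$ be the matrix of their gradients. The space $\mathcal V=\operatorname{span}(1,Q_1,\dots,Q_N)$ contains all quadratic polynomials. Let $\Pi$ be the orthogonal projection onto $\mathcal V$ in Gaussian $L^2$. For a law $\nu$ of $(a,v)$, define

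$$u_\nu(x)=c_4\int a\,(v^\top x)^4\,d\nu,\qquad U_\nu(v)=c_4\,\mathbb E_x\big[(I-\Pi)(\sigma^4H-u_\nu)(x)\,(v^\top x)^4\big].$$

When $\Gamma_\nu=\int a^2\,\nabla Q^\top\nabla Q\,d\nu$ is invertible, put

$$P_\nu=U_\nu-Q^\top\Gamma_\nu^{-1}\int a^2\,\nabla Q^\top\nabla U_\nu\,d\nu. \tag{1}$$

This is the unique polynomial in $U_\nu+\operatorname{span}(Q)$ satisfying

$$\int a^2\,\nabla Q^\top\nabla P_\nu\,d\nu=0. \tag{2}$$

The *constrained flow* keeps $a$ fixed and moves each neuron by $dv/ds=a\nabla P_{\nu_s}(v)$, where $\nu_s$ is the current law.

### 3.2 Exact solution

The constrained flow will split into one scalar problem for each input coordinate.

**Proposition 4 (Scalar flow).** *Let $(a,z)$ be uniform on $\{\pm1\}\times[-1,1]$. Let $\xi(\tau;a,z)$, for $0\le\tau<\tau_\infty$, be the maximal solution, among continuous functions of $(a,z)$, of*

$$\partial_\tau\xi=a(\xi^3-\chi\xi),\qquad \chi=\mathbb E\xi^4/\mathbb E\xi^2,\qquad \xi(0)=z.$$

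*Put $m=\mathbb E\xi^2$, $\mu=\mathbb E[a\xi^4]$ and $\kappa=-\mathbb E[az\xi]$. Then:*

1. *$\xi$ is odd and strictly increasing in $z$, and $\mathbb E[\xi^2\mid a]=m$.*
2. *$\mu$ and $m$ are strictly increasing, with $\mu(0)=0$ and $m(0)=1/3$.*
3. *As $\tau\uparrow\tau_\infty$, we have $m\to\infty$, and $\kappa^2/m$ tends to a positive constant.*

*Proof.* The vector field is locally Lipschitz in the supremum norm wherever $m>0$. Set

$$A=\exp\Big(-2\int_0^\tau\chi\Big)\le1,\qquad B_\pm=2\int_0^\tau A^{\pm1}.$$

For $z\ne0$, the function $\xi^{-2}$ solves the linear equation $\partial_\tau\xi^{-2}=2a(\chi\xi^{-2}-1)$. Writing $\xi_\pm$ for the cases $a=\pm1$, we get

$$\xi_+=\frac{A^{1/2}z}{\sqrt{1-B_+z^2}},\qquad \xi_-=\frac{A^{-1/2}z}{\sqrt{1+B_-z^2}}, \tag{3}$$

with $B_+<1$. Since $\mathbb E[\xi(\xi^3-\chi\xi)]=0$, we have $\partial_\tau\mathbb E[a\xi^2]=0$. This proves item 1. The same identities give

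$$\partial_\tau m=2\mu,\qquad \partial_\tau\mu=4\,\mathbb E(\xi^3-\chi\xi)^2>0,$$

which proves item 2.

If $\tau_\infty=\infty$, then $m\to\infty$ by convexity. Suppose instead that $\tau_\infty<\infty$ and $m$ is bounded, so that $\int_0^{\tau_\infty}\mu<\infty$. By (3), $|z|\,\xi_-(1)\le|\xi_-(z)|\le\xi_-(1)$, and hence $\sup\xi_-^2\le3m$. Therefore

$$\mathbb E\xi^4=\mu+\mathbb E[\xi^4\mid a=-1]\le\mu+9m^2.$$

Thus $\chi$ is integrable and $A$ is bounded away from zero. If $B_+$ stayed bounded away from 1, the solution would be bounded and would extend past $\tau_\infty$. So $B_+\uparrow1$. But then

$$m=A\int_0^1\frac{z^2\,dz}{1-B_+z^2}\to\infty,$$

a contradiction.

Finally, $2\kappa=\int_0^1z\xi_-\,dz-\int_0^1z\xi_+\,dz$. The second integral lies between $0$ and $\int_0^1z^2(1-z^2)^{-1/2}dz=\pi/4$. The function $\xi_-/\sqrt m$ is the $L^2[0,1]$ normalization of $z/(B_-^{-1}+z^2)^{1/2}$. Since $B_-$ increases, this profile converges boundedly to a function positive on $(0,1]$. Hence $\kappa/\sqrt m$ has a positive limit. ∎

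**Proposition 5 (Product solution).** *Choose $\tau_l^*\in[0,\tau_\infty)$ and set $\theta_l=\mu(\tau_l^*)$. For uniform initial data $(a,v^0)$, the constrained flow is solved by*

$$\tilde v_l(s)=\sigma\,\xi\big(\tau_l(s);a,v_l^0/\sigma\big),\qquad \frac{d\tau_l}{ds}=96c_4^2\sigma^6\big(\theta_l-\mu(\tau_l)\big),\quad\tau_l(0)=0.$$

*Moreover $\tau_l(s)\uparrow\tau_l^*$. If $\tau_l^*>0$, this limit is not reached in finite time.*

*Proof.* Let $\nu_s$ be the law of $(a,\tilde v(s))$. Given $a$, the coordinates are independent and symmetric, and their variances do not depend on $a$. All mixed fourth moments weighted by $a$ therefore vanish, so

$$u_{\nu_s}=c_4\sigma^4\sum_l\mu(\tau_l)x_l^4.$$

We have $(I-\Pi)x_l^4=\mathrm{He}_4(x_l)$ and $\mathbb E[\mathrm{He}_4(x_l)(v^\top x)^4]=24v_l^4$. Hence $U_{\nu_s}=\sum_l\gamma_lv_l^4$, where $\gamma_l=24c_4^2\sigma^4(\theta_l-\mu(\tau_l))$. We claim that

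$$P_{\nu_s}=\sum_l\gamma_l\big(v_l^4-2\sigma^2\chi(\tau_l)v_l^2\big).$$

This polynomial lies in $U_{\nu_s}+\operatorname{span}(Q)$. To verify (2), it suffices to check that $v_l^3-\sigma^2\chi(\tau_l)v_l$ is orthogonal under $\nu_s$ to every monomial of degree at most two. Sign symmetry handles all of them except $v_l$, and the definition of $\chi$ handles $v_l$.

It follows that $a\,\partial_lP_{\nu_s}(\tilde v)=4\gamma_l\sigma^3\partial_\tau\xi=d\tilde v_l/ds$. The final assertions hold because $\mu$ is $C^1$ and strictly increasing. ∎

**Choice of target.** By Proposition 4, for every $M>0$ we can choose $\tau_l^*$ with

$$m(\tau_l^*)=\tfrac13+MF^*_{ll}.$$

As $M\to\infty$, each of the three matrices

$$\operatorname{diag}\big(m(\tau_l^*)\big),\qquad \operatorname{diag}\big(\mathbb E(\xi(\tau_l^*)-z)^2\big),\qquad \operatorname{diag}\big(\kappa(\tau_l^*)^2\big), \tag{4}$$

divided by $M$, converges to a positive multiple of $F^*$. Fix $M$ so large that all pairwise correlations among these matrices and $F^*$ exceed $1-\varepsilon/2$, and $d/3\le(\varepsilon/2)^2\sum_lm(\tau_l^*)$. This determines $\theta$ and hence $H$, independently of $q$ and $\sigma$.

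Appendix A shows that the matrices (4) give the limiting directions of $F$, $\bar F$ and $\bar G$, respectively.

## 4 A high C-NFC at early times need not persist

Theorem 1 shows that centered alignment need not transfer to the NFA. Applying the same idea to degrees one and two shows that centered alignment can itself be lost. Here the initialization is Gaussian and the later layers are almost unrestricted.

Let $g:\mathbb R^k\to\mathbb R$ describe everything after the first linear map.

**Assumption 2 (Later layers).** The map $g$ is $C^3$, $u=\nabla g(0)\ne0$, and $\Pi_uB\ne0$. Here $B=\nabla^2g(0)$ and $\Pi_u$ is the projection onto $u^\perp$.

This holds almost surely for a fully connected network of any depth with Gaussian later weights, $k\ge2$, and an analytic activation with $\phi'(0)\phi''(0)\ne0$. Indeed, $(|u|^2I-uu^\top)B$ is analytic in those weights. It is nonzero when all first-layer units feed, with small nonzero weights, into a single chain of later units.

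**Theorem 6 (Collapse of the C-NFC).** *Fix $n>d\ge3$ and a map $g$ satisfying Assumption 2. Draw the inputs uniformly from the sphere of radius $\sqrt d$, and let $f^*(x)=x_3+\delta x_1x_2$. Let $W_0=\alpha V_0$, where $V_0$ has independent standard Gaussian entries and $\alpha>0$ is now a free parameter. Train only $W$, by gradient flow on the squared loss, in*

$$f(x)=\delta\alpha^{-2}\big[g(Wx)-g(W_0x)\big].$$

*Let $\alpha\to0$ and then $\delta\to0$. Then $\rho_0\to1$ almost surely. For each $s>0$, the C-NFC at time $t=s\alpha^2/\delta^2$ converges almost surely to a random variable with mean at most $(d-2)^{-1/2}$.*

Subtracting the initial network is Method 1 of [1]. The proof, in Appendix B, shows that the limiting weights do not depend on the linear part of the labels, while that part dominates the centered AGOP.

## 5 Discussion

**When centering is harmless.** In Theorem 1, $\|\bar G\|_F$ has order $\sqrt k$ while $G$ is bounded. The terms of $G$ that involve $W_0$ therefore cancel $\bar G$ almost exactly, although $W_0$ is small relative to $W$. With $G_0=W_0^\top KW_0$, expanding $K^{1/2}\bar W$ gives

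$$\|G-\bar G\|_F\le2\sqrt{\operatorname{tr}G\,\operatorname{tr}G_0}+\operatorname{tr}G_0.$$

In fixed dimension, the transfer proposed in [1] is thus valid if $\|K^{1/2}W_0\|_F\ll\|K^{1/2}W\|_F$ holds as well. Theorem 1 shows that no width-independent bound on $\|W_0\|_F/\|W\|_F$ can replace this condition.

**What a positive theory must assume.** Our results are consistent with the initial-time theorem of [1] and with its experiments. They show that isotropic inputs, small test error, large weight movement and a high C-NFC do not together imply the NFA. In Theorem 1, the label perturbation $\sigma^4H$ that determines the NFM becomes arbitrarily small as the initialization scale decreases.

**Limits of the construction.** Both theorems keep pre-activations small, and we give no quantitative bounds on the required width or sample size. Theorem 1 does not cover ReLU, odd activations or Gaussian initialization. For non-polynomial activations it says nothing once the training error falls below $C_*k^{-1/8}$, where higher Taylor terms may move the weights again.

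## Appendix A: Proof of Theorem 1

We use the notation of Section 3. We work on the probability-one event where:

- all empirical input moments converge to their Gaussian values;
- the empirical law of $(a_j^0,v_j^0)$ converges weakly to $\nu_0$;
- $\langle a^0(v^0)^{\otimes i}\rangle=O(\alpha^4\log k)$ for $0\le i\le4$.

The last property follows from Hoeffding's inequality and the Borel–Cantelli lemma.

Throughout, $o(1)$ refers to $\min(n,k)\to\infty$ and may depend on a time horizon $T$ chosen later. Constants $C,c>0$ do not depend on $n$, $k$ or $T$. For a polynomial $p$ of degree at most four, $|p|$ is the Euclidean norm of its coefficients. For large $n$, this norm is uniformly equivalent to $\|p\|_n$.

### A.1 Rescaled dynamics

Let $\tilde v_j(s)$ be the solution of Proposition 5 started from $(a_j^0,v_j^0)$. It is jointly continuous in its initial condition and in $s\in[0,\infty]$. Its empirical moments therefore converge to those of $\nu_s$, uniformly in $s$.

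The support of the $v$-marginal of $\nu_s$ has nonempty interior. By compactness, $\int|\nabla p|^2d\nu_s\ge c|p|^2$ for all $s$ and all $p$ of degree at most four with $p(0)=0$.

Call a configuration *good* if, for some $s\in[0,\infty]$,

$$\max_j\big(|v_j-\tilde v_j(s)|+|a_j-a_j^0|\big)\le\delta_0.$$

Fix $\delta_0\le1/2$ small enough that, for large $k$, every good configuration satisfies

$$\langle|\nabla p(v)|^2\rangle\ge c|p|^2\quad\text{for all such }p. \tag{5}$$

Good configurations are uniformly bounded. The estimates below are made while the configuration is good.

Taylor's theorem gives $f=\ell+u_\nu+R$, where $\nu$ is the current empirical law of the neurons and

$$\ell=b+\sum_{i=0}^3c_i\alpha^{i-4}\langle a(v^\top x)^i\rangle\in\mathcal V,\qquad |R(x)|\le C\alpha|x|^5,\qquad|\nabla R(x)|\le C\alpha|x|^4.$$

Choose $C_*$ so that $\|R\|_n\le C_*\alpha/2$. If $\phi$ is quartic, then $R=0$ and we take $C_*=0$.

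Let $r=f^*-f$. Initially $\|f\|_n=o(1)$, so $\|r\|_n\le C$ at all times. It follows that $|\ell|\le C$, and hence

$$\Phi:=\langle aQ(v)\rangle=O(\alpha),\qquad\langle av\rangle=O(\alpha^3). \tag{6}$$

Rescale time by $s=\alpha^6t$, and write a prime for $d/ds$. Define

$$P(v)=\sum_{i=1}^4c_i\alpha^{i-4}\,\hat{\mathbb E}[r(x)(v^\top x)^i].$$

The gradient flow equations become

$$v_j'=a_j\nabla P(v_j)+O(\alpha\|r\|_n),\qquad a_j'=\eta c_0\alpha^{-2}\hat{\mathbb E}r+\eta\alpha^2P(v_j)+O(\alpha^3\|r\|_n). \tag{7}$$

Keeping the contributions of $W$ and $b$ to the decrease of the loss gives

$$\mathcal D^2:=-\mathcal L'\ \ge\ \langle|v'|^2\rangle+\alpha^{-6}(\hat{\mathbb E}r)^2.$$

Put $\mathcal E=\mathcal D+\alpha\|r\|_n$. By (5) and (7),

$$|P|+\max_j|v_j'|\le C\mathcal E,\qquad|\hat{\mathbb E}r|\le\alpha^3\mathcal E,\qquad\max_j|a_j'|\le C\alpha\mathcal E. \tag{8}$$

Let $\hat\Pi$ be the empirical orthogonal projection onto $\mathcal V$. For $i\le3$ with $c_i\ne0$, the bound on $|P|$ gives $\hat{\mathbb E}[r\,x^{\otimes i}]=O(\alpha\mathcal E)$. Therefore

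$$\|\hat\Pi r\|_n\le C\alpha\mathcal E. \tag{9}$$

Finally, $\int_0^\infty\mathcal D^2\,ds\le\mathcal L(0)\le C$, so $\int_0^T\mathcal E\,ds\le C(1+T)$.

### A.2 The network follows the constrained flow

**Lemma 7.** *For each fixed $T$, the quantity $\Delta(s)=\max_j\big(|v_j(s)-\tilde v_j(s)|+|a_j(s)-a_j^0|\big)$ tends to zero uniformly on $[0,T]$.*

*Proof.* We argue up to the earlier of $T$ and the first time $\Delta$ reaches $\delta_0$. Since $q-\ell\in\mathcal V$,

$$(I-\hat\Pi)r=(I-\hat\Pi)(\sigma^4H-u_\nu)+O(\alpha)\quad\text{in }\|\cdot\|_n. \tag{10}$$

By (9), (10) and the convergence of input moments, the quartic part of $P$ equals $U_\nu+o(1)(1+\mathcal E)$. Its other terms lie in $\operatorname{span}(Q)$. Thus, for some vector $\lambda(s)$,

$$P=P_\nu+Q^\top\lambda+o(1)(1+\mathcal E).$$

Differentiating $\Phi$ and using (2), (7) and (8) gives

$$\Phi'=\Gamma_\nu\lambda+o(1)(1+\mathcal E).$$

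By (5), $\Gamma_\nu\succeq cI$. We can therefore eliminate $\lambda$:

$$v_j'=a_j\nabla P_\nu(v_j)+J_j\Phi'+o(1)(1+\mathcal E),\qquad J_j=a_j\nabla Q(v_j)\Gamma_\nu^{-1}.$$

We have $|J_j|\le C$, and $|J_j'|\le C\mathcal E$ by (8). Integration by parts and (6) give

$$\Big|\int_0^sJ_j\Phi'\Big|\le C\alpha\Big(1+\int_0^T\mathcal E\Big)=o(1).$$

Also $a_j-a_j^0=o(1)$ by (8). All these errors are uniform in $j$.

By (1) and (5), $P_\nu$ is a Lipschitz function of finitely many moments of $\nu$. Hence $|P_\nu-P_{\nu_s}|\le C\Delta(s)+o(1)$. Subtracting the integral equation for $\tilde v_j$ yields

$$\Delta(s)\le o(1)+C\int_0^s\Delta.$$

Grönwall's inequality gives $\Delta=o(1)$. In particular, $\Delta$ does not reach $\delta_0$ by time $T$. ∎

### A.3 The rest of the fit moves the weights little

Define

$$\omega(s)=\|(I-\Pi)(\sigma^4H-u_{\nu_s})\|_{L^2}.$$

By Proposition 5, $\omega$ is positive and decreases to zero. By (10) and Lemma 7, $\|(I-\hat\Pi)r\|_n=\omega(s)+o(1)$ uniformly on $[0,T]$.

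At some time in $[T-1,T]$ we have $\mathcal D^2\le\mathcal L(0)$. Applying (9) at that time, and using that the loss decreases, gives

$$\omega(T)-o(1)\le\|r(T)\|_n\le\omega(T-1)+o(1). \tag{11}$$

Set $\delta=\omega(T)/2$. For large $n$ and $k$, the training error can be at most $\delta$ only after time $T$.

Now suppose the configuration is good and $\|r\|_n\ge C_*\alpha$, so that $\|R\|_n\le\|r\|_n/2$. The polynomial $p=r+R$ is the sum of an element of $\mathcal V$ and a quartic form, and $|p|\le C\|r\|_n$. By (8),

$$\tfrac12\|r\|_n^2\le\hat{\mathbb E}[rp]\le C|p|\,\mathcal E\le C\|r\|_n(\mathcal D+\alpha\|r\|_n).$$

The residual does not vanish in finite time, since such a point is an equilibrium. For small $\alpha$ we conclude that $\|r\|_n\le C\mathcal D$ and $\mathcal E\le C\mathcal D$. Hence

$$-\frac{d}{ds}\|r\|_n=\frac{\mathcal D^2}{\|r\|_n}\ge c\,\max\{\mathcal E,\|r\|_n\}.$$

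The error thus decays exponentially, and $\int_T^s\mathcal E\le C\|r(T)\|_n$.

By (8) and (11), each pair $(a_j,v_j)$ moves by at most $C\omega(T-1)+o(1)$ during this phase. For large $T$ this is less than $\delta_0/2$. The configuration therefore remains good for as long as $\|r\|_n\ge C_*\alpha$, and the limiting error is at most $C_*\alpha$.

If $C_*=0$, these bounds hold for all $s\ge T$. Then $a$ and $W$ converge, and so does $b$ because $r\to0$.

In summary, whenever $C_*\alpha\le\|r\|_n\le\delta$,

$$\max_j\big(|v_j-\tilde v_j(\infty)|+|a_j-a_j^0|\big)\le\iota(T)+o(1),\qquad\int_0^s\mathcal E\le C(1+T), \tag{12}$$

where $\iota(T)\to0$ as $T\to\infty$.

### A.4 The four matrices

Write $\approx$ for equality up to an error that vanishes when $n,k\to\infty$ and then $T\to\infty$, uniformly over the times in (12).

**The AGOP.** We have $f-f^*=R-p$ with $|p|\le C\delta$. The bounds on $R$ and $\nabla R$ give $\|f-f^*\|_{L^2}\approx0$ and $G\approx\mathrm{EGOP}(f^*)$.

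**The NFM and centered NFM.** By (12) and the symmetry of each coordinate,

$$\frac{F}{k\alpha^2\sigma^2}\approx\operatorname{diag}\big(m(\tau_l^*)\big),\qquad\frac{\bar F}{k\alpha^2\sigma^2}\approx\operatorname{diag}\big(\mathbb E(\xi(\tau_l^*)-z)^2\big),\qquad\frac{\|W_0\|_F^2}{k\alpha^2\sigma^2}\to\frac d3.$$

**The centered AGOP.** We have $\bar G=\hat{\mathbb E}[\zeta\zeta^\top]$, where

$$\zeta(x)=\bar W^\top\partial_hf=\alpha^{-3}\langle a\,\phi'(\alpha v^\top x)(v-v^0)\rangle.$$

Expanding $\phi'$ gives

$$\alpha^2\zeta=c_1\alpha^{-1}\langle a(v-v^0)\rangle+2c_2\langle a(v-v^0)v^\top\rangle x+O\big(\alpha(1+|x|^4)\big).$$

We show that the first term vanishes. By (6), $\langle av\rangle=O(\alpha^3)$. Initially $\langle av^0\rangle=o(\alpha)$. By (7), (8) and $\langle v^0\rangle=o(1)$,

$$\langle av^0\rangle'=\eta c_0\alpha^{-2}(\hat{\mathbb E}r)\langle v^0\rangle+O(\alpha^2\mathcal E)=o(\alpha)\,\mathcal E.$$

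So $\langle av^0\rangle=o(\alpha)$ throughout, by (12).

For the second term, (12) and $\mathbb E[a\xi^2]=0$ give $\langle a(v-v^0)v^\top\rangle\approx\sigma^2\operatorname{diag}(\kappa(\tau_l^*))$. Hence

$$k^{-1/2}\bar G\approx4c_2^2\sigma^4\operatorname{diag}\big(\kappa(\tau_l^*)^2\big).$$

Items 1–4 now follow from the choice of $M$ after (4), by taking $T$ large and then $n$ and $k$ large.

**The initial correlation.** Let $\beta=\mathbb E[f^*(x)x]$. This is the linear coefficient of $q$, so $\beta\ne0$. At $t=0$, uniformly in $j$,

$$\dot w_j=k^{-1/2}a_j(c_1\beta+o(1)).$$

Therefore $\dot W^\top\dot W\to c_1^2\beta\beta^\top$ and $\dot W^\top K\dot W\to c_1^4\beta\beta^\top$. Thus $\rho_0\to1$. ∎

## Appendix B: Proof of Theorem 6

Condition on the inputs and on $V_0$. Almost surely, $\Sigma=\hat{\mathbb E}[xx^\top]$ is invertible.

As $\alpha\to0$, a positive multiple of $\dot W(0)$ converges to $u\,\hat{\mathbb E}[f^*x]^\top$, which is nonzero for small $\delta$. A positive multiple of the initial $K$ converges to $uu^\top$. Hence $\rho_0\to1$.

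For positive times, divide outputs and labels by $\delta$. The labels become $y+\beta^\top x$, with $y=x_1x_2$ and $\beta=e_3/\delta$. Set

$$V=W/\alpha,\qquad \bar V=V-V_0,\qquad \ell=\alpha^{-1}\bar V^\top u,\qquad q_V(x)=\tfrac12x^\top(V^\top BV-V_0^\top BV_0)x.$$

In the time $s=\delta^2t/\alpha^2$, the matrix $V$ follows the gradient flow of $\frac12\|r\|_n^2$, where $r$ is the rescaled residual. In particular, $\|\bar V(s)\|_F\le\sqrt s\,\|r(0)\|_n$. On a bounded time interval, with $\delta$ fixed, Taylor's theorem gives

$$r=y-q_V+(\beta-\ell)^\top x+O(\alpha),\qquad V'=\hat{\mathbb E}\big[r\,(\alpha^{-1}u+BVx)\,x^\top\big]+O(\alpha).$$

Since $r$ is bounded and $\Sigma$ is invertible, $\ell$ is bounded. So $Z=V_0+\Pi_u\bar V$ satisfies $V=Z+O(\alpha)$, and

$$Z'=\Pi_uBZ\,\hat{\mathbb E}[r\,xx^\top]+O(\alpha)$$

is bounded.

Let $r_Z^\perp$ be the residual of $y-q_Z$ after least-squares regression on $x$, and put

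$$e=\beta-\ell+\Sigma^{-1}\hat{\mathbb E}[(y-q_Z)x].$$

Then $r=r_Z^\perp+e^\top x+O(\alpha)$, and the equation for $V'$ gives

$$e'=-\alpha^{-2}|u|^2\Sigma e+O(\alpha^{-1}).$$

Hence $|e(s)|\le C\exp(-cs/\alpha^2)+C\alpha$. By Grönwall's inequality, $V$ converges as $\alpha\to0$ to the solution of

$$Y'=\Pi_uBY\,\hat{\mathbb E}[r_Y^\perp xx^\top],\qquad Y(0)=V_0. \tag{13}$$

This is the gradient flow of $\frac12\|r_Y^\perp\|_n^2$ on an affine subspace, so it exists for all time. It does not involve $\beta$.

We next check that $Y$ moves. The functions $x_1,\dots,x_d,x_1x_2$ are analytic and linearly independent on the sphere. Since $n>d$, almost surely $r_{V_0}^\perp\ne0$. The $(1,2)$ entry of $\hat{\mathbb E}[r_{V_0}^\perp xx^\top]$ is $\|r_{V_0}^\perp\|_n^2>0$, and this matrix does not depend on $V_0$. Since $\Pi_uB\ne0$ and $V_0$ is Gaussian, $Y'(0)\ne0$ almost surely. The objective therefore drops immediately and never returns to its initial value. So

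$$S=(Y(s)-V_0)^\top(Y(s)-V_0)\ne0\qquad\text{for every }s>0.$$

At a fixed $s>0$ we have $\alpha^{-2}\bar F\to S$. Since $e(s)\to0$, the original network also satisfies

$$\bar W^\top\partial_hf=\delta\big(\ell+\bar V^\top BVx+O(\alpha)\big)\ \longrightarrow\ e_3+\delta\,\zeta_s(x),$$

where $\zeta_s$ does not depend on $\delta$. The iterated limit of the C-NFC is therefore $S_{33}/\|S\|_F$.

The law of (13) is invariant under permutations of the coordinates $3,\dots,d$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac{S_{33}}{\|S\|_F}=\frac1{d-2}\,\mathbb E\frac{\sum_{l\ge3}S_{ll}}{\|S\|_F}\le\frac1{\sqrt{d-2}}.\qquad∎$$
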